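# How the Transform Sets the Sample Complexity of Tensor Matched Subspace Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many uniformly sampled, noiseless entries are needed to decide, with error probability $\delta\le 1/4$, whether an $n_1\times1\times n_3$ tensor lies in a given $r$-dimensional subspace for the L-product. We take the worst case over $n_1$, the subspace and the signal. The signal may have any norm, but in each transform-domain slice the span of the subspace and the signal must have leverage scores at most $K/n_1$. The known sufficient number of entries has order $Kn_3\ln(rn_3/\delta)$. We prove that for every unitary transform the optimal number is $\Theta(Kn_3\ln(rs/\delta))$, where $s$ is the largest number of nonzeros in a row or column of the transform. Without unitarity this formula fails. For fixed $\delta$ and $n_3\to\infty$, the first-difference transform needs $(1+o(1))Kn_3\ln(r\ln n_3)$ entries. A transform with $s=3$ needs $(1+o(1))Kn_3\ln(rn_3)$, as does the Fourier transform, and no invertible transform needs asymptotically more. For unitary transforms we also bound the bias of the sampled residual energy, with one additional parameter measuring the spectral concentration of the residual.

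**Index Terms**

Matched subspace detection, L-product, elementwise sampling, sample complexity, lower bounds, sparse transforms.

## I. INTRODUCTION

A matched subspace detector decides whether a signal obeys a known linear model [2]. Balzano, Recht and Nowak [3] analyzed it for vectors with missing entries, and this form of the test underlies adaptive matrix and tensor completion [4].

Li, Liu and Sun [1] extended the analysis to tensor subspaces for the t-product and for the L-product of [5], which is built from an invertible transform along the tubes. For a subspace of dimension $r$ and coherence $\mu$, their elementwise guarantees start at $\frac83\mu rn_3\ln(2rn_3/\delta)$ entries. Two questions arise:

- The logarithm makes the sampled basis well conditioned, but detecting one signal does not even require this basis to have full rank. Is the logarithm necessary?
- The logarithm is the same for all transforms. Does the true sample size depend on the transform?

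We answer both with lower bounds and matching upper bounds. In the table, $K$ is a slice-wise analogue of $\mu r$ that also covers the signal (Definition 3), and $s$ is the largest number of nonzeros in a row or column of the transform. The $o(1)$ terms refer to $n_3\to\infty$ with $\delta$ fixed, uniformly in $r$ and $K$.

| Transform | Worst-case number of noiseless entries | Result |
|---|---|---|
| Any invertible one with a row free of zeros (Fourier, cosine) | $(1+o(1))Kn_3\ln(rn_3)$ | Theorem 1 |
| Any unitary one | $\Theta(Kn_3\ln(rs/\delta))$ | Theorem 2 |
| First differences ($s=2$) | $(1+o(1))Kn_3\ln(r\ln n_3)$ | Corollary 1 |
| Differences on a complete binary tree ($s=3$) | $(1+o(1))Kn_3\ln(rn_3)$ | Corollary 1 |

Thus the worst-case sample size of [1] for the t-product can be improved only by a constant factor. For block transforms and lapped orthogonal transforms with a fixed window, the factor $\ln n_3$ disappears. The last two rows persist when the condition number of the transform is arbitrarily close to one.

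The closest results are the sufficient conditions of [1], [3], [4]. For the different problem of tensor completion, [7] treats general transforms with a sufficient sampling rate that grows with the condition number. Tensor subspaces are also matrix-product codes [8], whose generalized Hamming weights are studied in [9]. We know of no earlier result that ties the detection threshold to the zero pattern of the transform.

Theorem 1 adapts two known ideas: the block construction of Candès and Tao [6] and Karger's analysis of matroid sampling [10]. Theorems 2 and 4 are the main contributions. Their upper bounds use, respectively, a Peierls-type count in the style of Beck [11] and an averaging potential modeled on the cup game of Dietz and Sleator [12]. Theorem 3 uses leave-one-out leverage scores as in [13] and the trace method of [14].

Section II fixes the model. Section III treats general invertible transforms and unitary transforms. Section IV extends the lower bounds to all tests and estimates the residual energy. Section V treats sparse non-unitary transforms.

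## II. NOTATIONS AND PRELIMINARIES

Scalars lie in $\mathbb F\in\{\mathbb R,\mathbb C\}$, and $[n]=\{1,\dots,n\}$. A tensor column $\mathcal X\in\mathbb F^{n_1\times1\times n_3}$ has frontal slices $x_1,\dots,x_{n_3}\in\mathbb F^{n_1}$. Its entries are indexed by positions $(i,j)\in[n_1]\times[n_3]$, and we call $i$ the row of the position. The indicator of a set $B$ is $1_B$.

For a linear space $U$ of vectors or tensors, $\operatorname{supp}U$ is the union of the supports of its elements, and $U[\Omega]$ is the subspace of elements that vanish on $\Omega$. The symbol $\dim$ always means dimension over $\mathbb F$.

**Definition 1** (Transform). A transform is an invertible matrix $M\in\mathbb F^{n_3\times n_3}$. The slice of $\mathcal X$ at frequency $k$ is $\hat x_k=\sum_jM_{kj}x_j$. Put $J_k=\{j:M_{kj}\ne0\}$ and $s_{\rm row}=\max_k|J_k|$. Let $s$ be the largest number of nonzeros in a row or column of $M$.

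**Definition 2** (Tensor-column subspace [1], [5]). The L-product multiplies transformed slices frequency by frequency. A subspace spanned by $r$ tensor columns with invertible Gram tensor therefore has the form
$$\mathcal S=\{\mathcal X:\hat x_k\in S_k\text{ for all }k\},\qquad S_k\subset\mathbb F^{n_1},\quad\dim S_k=r .$$
We call it an $r$-dimensional tensor subspace. Note that $\dim\mathcal S=rn_3$.

**Definition 3** (Admissible pair). Fix integers $r\ge1$ and $K\ge r+1$, and put $t=n_1/K$. For a signal $\mathcal V\notin\mathcal S$ let $W_k=S_k+\mathbb F\hat v_k$. The pair $(\mathcal S,\mathcal V)$ is admissible if
$$\|x\|_\infty^2\le\|x\|_2^2/t\qquad\text{for all }k\text{ and all }x\in W_k. \tag{1}$$
Equivalently, the leverage scores $\|P_{W_k}e_i\|_2^2$ are at most $K/n_1$. We write $\mathcal W=\{\mathcal X:\hat x_k\in W_k\text{ for all }k\}$.

If every $S_k$ has coherence at most $\mu$ and every nonzero residual $\hat v_k-P_{S_k}\hat v_k$ has coherence at most $\mu'$, then (1) holds with $K=\lceil\mu r+\mu'\rceil$. The t-product coherence of [1] averages the leverage scores of the $S_k$ over $k$. Condition (1) is stronger and makes that coherence at most $K/r$.

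Our examples have $n_1=Kt$ for an integer $t$. They use disjoint sets of rows $B_0,\dots,B_r$ of size $t$. Every vector in the span of $1_{B_0},\dots,1_{B_r}$ satisfies (1). We put $S^\circ=\operatorname{span}\{1_{B_1},\dots,1_{B_r}\}$.

## III. PROBLEM STATEMENT AND MAIN THEOREMS

### A. Problem Statement

Let $\Omega=(\omega_1,\dots,\omega_m)$ be independent uniform positions, and set
$$\lambda=\frac m{Kn_3}.$$
The detector of [1] uses the residual energy
$$\operatorname{res}_\Omega(\mathcal V)=\min_{\mathcal X\in\mathcal S}\sum_{l=1}^m|\mathcal V_{\omega_l}-\mathcal X_{\omega_l}|^2,$$
written here in a form that allows a rank-deficient sampled basis. We say that $\mathcal V$ is *missed* if $\operatorname{res}_\Omega(\mathcal V)=0$.

For $0<\delta\le1/4$, let $m^*=m^*(M,r,K,\delta)$ be the least $m$ for which the miss probability is at most $\delta$ for every $n_1$ and every admissible pair. Section IV shows that no other test can use fewer samples.

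**Remark 1.** Replacing $M$ by $D_1MD_2$, with $D_1,D_2$ invertible and diagonal, does not change $m^*$. It only rescales slices, which preserves the spaces $S_k,W_k$ and all supports.

A tensor *isolates* a sampled position if that is the only sampled position in its support. Taking linear combinations gives the following criterion:
$$\text{if each sampled position in }\operatorname{supp}\mathcal V\text{ is isolated by an element of }\mathcal S,\text{ then }\mathcal V\text{ is missed.}\tag{2}$$

In the *Poisson model*, each position is drawn an independent Poisson number of times, with mean $\lambda/t$. The total number of draws is then Poisson with mean $m$, and $m$ is its median. This gives a standard comparison [15].

**Lemma 1.** Consider an event that is preserved by adding samples, or one that is preserved by removing samples. Its probability under $m$ draws is at most twice its probability in the Poisson model.

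### B. Main Theorem for Invertible Transforms

**Theorem 1.** For every invertible $M$,
$$(Kn_3-1)\ln\frac{rs_{\rm row}}{2\delta}\le m^*\le\Big\lceil Kn_3\ln\frac{rn_3+1}\delta\Big\rceil. \tag{3}$$

*Proof:* The upper bound rests on the next lemma, which is proved in the Appendix.

**Lemma 2.** For an admissible pair, every linear subspace $U$ of some $W_k$, or of $\mathcal W$, satisfies $|\operatorname{supp}U|\ge t\dim U$.

Let $d_l$ be the dimension of the part of $\mathcal S+\mathbb F\mathcal V$ that vanishes on the first $l$ samples. By Lemma 2, the next sample lowers $d_l$ by one with probability at least $d_l/(Kn_3)$. Hence $\mathbb Ed_m\le(rn_3+1)e^{-\lambda}$. A miss forces $d_m\ge1$, so the upper bound follows.

For the lower bound choose $k_0$ with $|J_{k_0}|=s_{\rm row}$, and set
$$S_{k_0}=\operatorname{span}\{1_{B_b}-1_{B_0}:b\in[r]\},\qquad\hat v_{k_0}=\sum_{b=0}^r1_{B_b}.$$
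For $k\ne k_0$ set $S_k=S^\circ$ and $\hat v_k=0$. This pair is admissible. For $b\in[r]$ and $j\in J_{k_0}$, a check at each frequency gives
$$\mathcal V-\frac{r+1}{M_{k_0j}}\,1_{B_b\times\{j\}}\in\mathcal S .$$
So $\mathcal V$ is missed whenever one of these $rs_{\rm row}$ cells $B_b\times\{j\}$ contains no sample.

The number of empty cells has mean $a=rs_{\rm row}(1-1/(Kn_3))^m$ and second moment at most $a+a^2$. It is therefore positive with probability at least $a/(1+a)$. A miss probability at most $\delta$ requires $a\le2\delta$. The inequality $1-1/x\ge e^{-1/(x-1)}$ now gives the lower bound. ∎

**Remark 2.** Theorem 1 also covers real tensors under the t-product. Complexification preserves the miss event, and the example is real when $k_0$ is the zero frequency. For $K=r+1$ its signal is a constant tensor and its subspace has coherence at most $1+1/r$.

### C. Main Theorem for Unitary Transforms

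For unitary $M$ we have $x_j=\sum_k\overline{M_{kj}}\hat x_k$. Call distinct frequencies $k,k'$ *adjacent* if $J_k\cap J_{k'}\ne\emptyset$. The set $N(k)$ consisting of $k$ and its neighbors has at most $s^2$ elements.

**Theorem 2.** There is an absolute constant $c>0$ such that, for every unitary $M$,
$$c\,Kn_3\ln\frac{rs}\delta\le m^*\le\Big\lceil2Kn_3\ln\frac{66\,rs^8}\delta\Big\rceil. \tag{4}$$

*Proof:* We use two lemmas, both proved in the Appendix.

**Lemma 3.** For an admissible pair, let $U\subset\mathcal W$ have dimension at most $D$, and let $w\ge1$ be an integer. Then
$$\mathbb P\big[\,|\operatorname{supp}U[\Omega]|\ge wt\,\big]\le\big(e(1+D/w)e^{-\lambda/2}\big)^w .$$

**Lemma 4.** There is an absolute constant $s_0$ with the following property. If $M$ is unitary, $s\ge s_0$ and $s_{\rm row}\le s^{1/8}$, then $m^*\ge\frac18Kn_3\ln s$.

*Lower bound.* Theorem 1 gives $m^*\ge\frac14Kn_3\ln(rs_{\rm row}/\delta)$. This suffices if $s<s_0$ or $s_{\rm row}>s^{1/8}$. Otherwise we average it with the bound of Lemma 4.

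*Upper bound.* Fix $k_0$ with $\hat v_{k_0}\notin S_{k_0}$. If $\mathcal V$ is missed, some $\mathcal Z\in\mathcal W[\Omega]$ has $\hat z_{k_0}\ne0$. Let $C$ be the connected component of $k_0$ in the set $\{k:\hat z_k\ne0\}$.

The frequencies that contribute to a given slice are pairwise adjacent. Deleting the frequencies outside $C$ therefore either leaves a slice unchanged or makes it zero. So we may assume that $\hat z_k=0$ for $k\notin C$.

Take a maximal independent subset $I\subset C$ containing $k_0$, and let $w=|I|$. It has three properties.

1. By maximality, $C\subset\bigcup_{k\in I}N(k)$. Let $U_I\subset\mathcal W$ consist of the tensors whose frequencies lie in this union. Then $\mathcal Z\in U_I[\Omega]$ and $\dim U_I\le(r+1)s^2w$.
2. For $k\in I$, the vector $\hat z_k$ has at least $t$ nonzero entries. Hence $\mathcal Z$ has at least $t$ nonzero entries in the slices $J_k$. These sets of slices are disjoint, so $|\operatorname{supp}\mathcal Z|\ge wt$.
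3. Since $C$ is connected, $I$ is connected in the graph that joins frequencies at distance at most three. That graph has degree at most $s^6$.

At most $(4s^6)^{w-1}$ sets of size $w$ contain $k_0$ and have property 3. Indeed, a spanning tree rooted at $k_0$ has at most $4^{w-1}$ possible plane shapes, and each edge has at most $s^6$ possible images. Since $(r+1)s^2+1\le3rs^2$, Lemma 3 bounds the miss probability by
$$\sum_{w\ge1}(4s^6)^{w-1}\big(3e\,rs^2e^{-\lambda/2}\big)^w\le\sum_{w\ge1}\big(12e\,rs^8e^{-\lambda/2}\big)^w .$$
For $\lambda\ge2\ln(66rs^8/\delta)$ the ratio of this series is at most $\delta/2$, so its sum is at most $\delta$. ∎

## IV. HYPOTHESIS TESTING

### A. Lower Bounds for Arbitrary Tests

Consider $H_0:\mathcal V\in\mathcal S$ against the alternative that $(\mathcal S,\mathcal V)$ is admissible. As in [1], the component of the signal in $\mathcal S$ is unrestricted. Without noise, the test $\operatorname{res}_\Omega(\mathcal V)>0$ has no false alarms, and it errs with probability at most $\delta$ once $m\ge m^*$.

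**Proposition 1.** If $m<m^*$, there is a subspace $\mathcal S$ for which every test has worst-case false alarm probability plus worst-case non-detection probability greater than $\delta$. This includes randomized tests, and it remains true if the samples carry additive noise independent of the signal.

*Proof:* Take an admissible pair $(\mathcal S,\mathcal V)$ with miss probability greater than $\delta$. Let $\mathcal X$ be a standard Gaussian element of $\mathcal S$. Compare the null signal $\sigma\mathcal X$ with the admissible alternative $\sigma\mathcal X+\mathcal V$.

If $\Omega$ misses $\mathcal V$, then $\mathcal V$ agrees on $\Omega$ with some $\mathcal X_0\in\mathcal S$. The total variation distance between $\sigma\mathcal X$ and $\sigma\mathcal X+\mathcal X_0$ tends to zero as $\sigma\to\infty$, and neither sampling nor noise increases it. Given such an $\Omega$, the two error probabilities therefore sum to at least $1-o(1)$. Average over the finitely many values of $\Omega$. ∎

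### B. Residual Energy under Unitary Transforms

With independent standard Gaussian noise on the samples, the statistic of [1] is noncentral $\chi^2$ given $\Omega$, with noncentrality $\operatorname{res}_\Omega(\mathcal V)$ in the real case. The size of the residual then matters as well.

**Theorem 3.** Let $M$ be unitary, and let every $S_k$ have leverage scores at most $K/n_1$. For any $\mathcal V\notin\mathcal S$ put
$$\mathcal Y=\mathcal V-P_{\mathcal S}\mathcal V,\qquad\nu=\frac{n_3\max_k\|\hat y_k\|_2^2}{\|\mathcal Y\|_F^2}\in[1,n_3],\qquad p=\frac m{n_1n_3}.$$
Then
$$\Big(1-\frac8\lambda-98\,rs^3\nu\,e^{-\lambda/8}\Big)p\|\mathcal Y\|_F^2\le\mathbb E\operatorname{res}_\Omega(\mathcal V)\le p\|\mathcal Y\|_F^2 . \tag{5}$$

Thus $O(Kn_3\ln(2rs\nu))$ entries give any fixed relative bias. We do not know whether $\nu$ can be removed from (5). It does not appear in Theorem 2.

*Proof:* Let $y=(\mathcal Y_{\omega_l})_{l\le m}$, and let $P$ be the orthogonal projection onto the sampled subspace in $\mathbb F^m$. Then $\operatorname{res}_\Omega(\mathcal V)=\|y\|^2-\|Py\|^2$ and $\mathbb E\|y\|^2=p\|\mathcal Y\|_F^2$. It remains to bound $\mathbb E\|Py\|^2$. We may assume $\lambda\ge20$, since otherwise the left side of (5) is negative.

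Let $U_k$ be an orthonormal basis matrix of $S_k$. Define $b_{ij}\in\mathbb F^{rn_3}$, with one block for each frequency, by
$$b_{ij}^*=p^{-1/2}\big(\overline{M_{kj}}\,U_k(i,:)\big)_{k\in[n_3]}.$$
The elements of $\mathcal S$ are the tensors $(b_\omega^*c)_\omega$. Moreover $p\sum_\omega b_\omega b_\omega^*=I$ and $\|b_\omega\|^2\le1/\lambda$. For $0<\zeta<\eta:=e^{-\lambda/8}$ put
$$G'=\sum_{l<m}b_{\omega_l}b_{\omega_l}^*,\qquad G=G'+b_{\omega_m}b_{\omega_m}^*,\qquad\tau_\omega=b_\omega^*(G'+\zeta I)^{-1}b_\omega .$$
The Appendix proves the following.

**Lemma 5.** There is a set $F$ of frequencies, determined by the first $m-1$ samples, such that $\mathbb E|F|\le98rs^3n_3\eta$, and $\tau_{ij}\le4/\lambda$ whenever $j\in J_k$ for some $k\notin F$.

Let $A$ have rows $b_{\omega_l}^*$, let $f=A(G+\zeta I)^{-1}A^*y$ be the ridge fit, and let $T=\mathbb E\,y^*f$. Then $\|f\|^2\le y^*f$ and $\|y-f\|\le\|y\|$. Let $\mathcal X'\in\mathcal S$ be the ridge fit to the first $m-1$ samples. Subtracting the two systems of normal equations gives
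$$f_m=\mathcal X'_{\omega_m}+\tau_{\omega_m}(\mathcal Y_{\omega_m}-f_m).$$

Obtain $\mathcal Y'$ from $\mathcal Y$ by deleting the frequencies in $F$. By exchangeability,
$$T=m\,\mathbb E\big[\overline{(\mathcal Y-\mathcal Y')_{\omega_m}}f_m\big]+m\,\mathbb E\big[\overline{\mathcal Y'_{\omega_m}}\mathcal X'_{\omega_m}\big]+m\,\mathbb E\big[\overline{\mathcal Y'_{\omega_m}}\tau_{\omega_m}(\mathcal Y_{\omega_m}-f_m)\big].$$
The middle term vanishes, because $\mathcal Y'\perp\mathcal S$ and $\omega_m$ is independent of $(\mathcal Y',\mathcal X')$. By Cauchy–Schwarz, the first term has modulus at most $\frac12p\,\mathbb E\|\mathcal Y-\mathcal Y'\|_F^2+\frac12T$. The last has modulus at most $\frac4\lambda p\|\mathcal Y\|_F^2$.

Since $\|\mathcal Y-\mathcal Y'\|_F^2\le|F|\,\nu\|\mathcal Y\|_F^2/n_3$, we obtain $T\le(8/\lambda+98rs^3\nu\eta)\,p\|\mathcal Y\|_F^2$. Finally, $T\to\mathbb E\|Py\|^2$ as $\zeta\to0$. ∎

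## V. DETECTION UNDER SPARSE NON-UNITARY TRANSFORMS

### A. Tree Transforms

**Definition 4** (Tree transform). Take a tree on $[n_3]$, $n_3\ge2$, with root $o$. A tree transform is a matrix whose nonzero entries are exactly the $M_{kk}$ and the $M_{kc}$ with $c$ a child of $k$. Define
$$h_k=\sum_u\frac1{1+\operatorname{dist}(u,k)},\qquad h=\max_kh_k,$$
where $u$ runs over the descendants of $k$, including $k$.

By Remark 1 we may rescale the columns from the root downward, and then the rows, so that
$$\hat x_k=x_k-\sum_{c\text{ child of }k}x_c,\qquad\text{equivalently}\qquad x_k=\sum_{u\text{ descendant of }k}\hat x_u. \tag{6}$$
A path rooted at one end gives the first-difference transform.

### B. Main Theorem for Tree Transforms

**Theorem 4.** Let $M$ be a tree transform and let $\Lambda=\ln(rh_o)$. Then
$$Kn_3(\Lambda-2\ln\Lambda)\le m^*\le\bigg\lceil Kn_3\Big(3+\sqrt{\ln\tfrac{16(r+1)h}\delta}\,\Big)^2\bigg\rceil, \tag{7}$$
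where the lower bound requires $\Lambda$ to exceed an absolute constant.

*Proof:* The upper bound is immediate from the next lemma, proved in the Appendix.

**Lemma 6.** For a tree transform and $\lambda>9$, every admissible pair has miss probability at most $16(r+1)h\,e^{-(\sqrt\lambda-3)^2}$.

For the lower bound we let empty cells far from the root hide the samples taken at the root. Take $m=\lfloor Kn_3(\Lambda-2\ln\Lambda)\rfloor$ and $t\ge\lambda^3n_3^2$.

Let $P_u$ be the set of vertices on the path from $u$ to $o$. Split the non-root vertices by parity of depth. Since $h_o\ge3/2$, one class $I$ satisfies
$$g:=\sum_{u\in I}\frac1{|P_u|}\ge\frac{h_o-1}2\ge\frac{h_o}6 .$$

*The pair.* For $u\in I$ and $b\in[r]$, choose independent random sets $A_{ub}\subset B_0$. Each row is included independently with probability $q_u=1/(\lambda|P_u|)\le1/2$. Put
$$S_u=\operatorname{span}\{1_{B_b}+r^{-1/2}1_{A_{ub}}:b\in[r]\}\quad(u\in I),\qquad S_k=S^\circ\quad(k\notin I),$$
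and let $\mathcal V=1_{B_0\times\{o\}}$.

The displayed basis of $S_u$ has Gram matrix at least $t$ times the identity, and its rows have norm at most one. Its leverage scores are therefore at most $1/t$. The only nonzero transformed slice of $\mathcal V$ is $\hat v_o=1_{B_0}\notin S_o$. So the pair is admissible for every choice of the sets.

The parent of $u\in I$ lies outside $I$. Place $1_{B_b}+r^{-1/2}1_{A_{ub}}$ at frequency $u$ and $-1_{B_b}$ at its parent. By (6), this gives
$$\mathcal Z^{ub}=1_{B_b\times\{u\}}+r^{-1/2}\,1_{A_{ub}\times P_u}\in\mathcal S. \tag{8}$$

*The samples.* Work in the Poisson model, and expose the samples before the sets $A_{ub}$. Call $u\in I$ *light* if $B_0\times P_u$ receives at most $2\lambda|P_u|$ draws. We need three events.

1. No row of $B_0$ is drawn twice, counting all slices together. This fails with probability at most $\lambda^2n_3^2/(2t)\le1/\lambda$.
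2. The light vertices contribute at least $g/2$ to $g$. By Chebyshev's inequality a vertex fails to be light with probability at most $1/\lambda$. By Markov's inequality the event fails with probability at most $2/\lambda$.
3. The sum $\Sigma$ of $1/|P_u|$, over all $(u,b)$ with $u$ light and $B_b\times\{u\}$ empty, is at least $\Lambda^2/24$. Condition on samples in the rows $B_0$ for which event 2 holds. Then $\Sigma$ is a sum of independent variables in $[0,1]$ with mean at least $rge^{-\lambda}/2\ge\Lambda^2/12$. By Chebyshev's inequality the event fails with probability at most $48/\Lambda^2$.

Assume all three events, and let $(i,o)$ be a sampled position with $i\in B_0$. For a pair $(u,b)$ counted in $\Sigma$, the tensor (8) isolates $(i,o)$ if $A_{ub}$ contains $i$ and no other row drawn in $B_0\times P_u$. This has probability at least $q_u(1-q_u)^{2/q_u}\ge q_u/16$, independently over the pairs. So no tensor (8) isolates $(i,o)$ with probability at most $e^{-\Sigma/(16\lambda)}\le e^{-\Lambda/384}$.

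The expected number of such positions is at most $\lambda$. By (2), the detection probability averaged over the sets $A_{ub}$ is at most
$$3/\lambda+48/\Lambda^2+\Lambda e^{-\Lambda/384},$$
which tends to zero as $\Lambda\to\infty$. Fix sets that do at least as well as the average. By Lemma 1, the miss probability under $m$ draws tends to one. Hence $m^*>m$ for large $\Lambda$. ∎

**Corollary 1.** Fix $\delta$ and let $n_3\to\infty$. The following hold uniformly in $r$ and $K$.

(a) If $M$ is bidiagonal with no zero on its two diagonals, then $m^*=(1+o(1))Kn_3\ln(r\ln n_3)$.

(b) If $M$ is a tree transform of the complete binary tree on $n_3=2^D-1$ vertices, then $m^*=(1+o(1))Kn_3\ln(rn_3)$.

*Proof:* In (a), $h_o=h=\sum_{l\le n_3}1/l$. In (b), $n_3/D\le h_o\le h\le n_3$. Apply (7). ∎

In both cases we may take a unit diagonal and arbitrarily small off-diagonal entries. So Theorem 2 does not extend to all transforms with condition number at most $1+\varepsilon$, for any $\varepsilon>0$.

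## APPENDIX
## PROOF OF LEMMAS

*Proof of Lemma 2:* If $U\subset W_k$, then $\dim U=\sum_i\|P_Ue_i\|^2\le|\operatorname{supp}U|/t$.

Now let $U\subset\mathcal W$, and define
$$U_k=\{\hat z_k:\mathcal Z\in U,\ \hat z_1=\dots=\hat z_{k-1}=0\}\subset W_k .$$
Then $\sum_k\dim U_k=\dim U$. Fix a row $i$. For each $k$ with $i\in\operatorname{supp}U_k$, some element of $U$ has a transformed $i$th tube whose first nonzero entry is at $k$. These transformed tubes are linearly independent, and so are the original tubes. Hence $\operatorname{supp}U$ has at least $|\{k:i\in\operatorname{supp}U_k\}|$ positions in row $i$. Summing over $i$ gives
$$|\operatorname{supp}U|\ge\sum_k|\operatorname{supp}U_k|\ge t\dim U.\qquad∎$$

*Proof of Lemma 3:* Let $U_l$ be the part of $U$ that vanishes on the first $l$ samples, and let $d_l=\dim U_l$. Define $\Psi_l=\binom{d_l+w}w$ if $|\operatorname{supp}U_l|\ge wt$, and $\Psi_l=0$ otherwise. Once $\Psi_l$ is zero it stays zero.

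If $\Psi_l>0$, then by Lemma 2 the next sample hits $\operatorname{supp}U_l$ with probability at least $\max(d_l,w)/(Kn_3)$. A hit multiplies the binomial coefficient by $1-w/(d_l+w)$. Since $\max(d_l,w)\ge(d_l+w)/2$,
$$\mathbb E[\Psi_{l+1}\mid\omega_1,\dots,\omega_l]\le e^{-w/(2Kn_3)}\Psi_l .$$
Thus $\mathbb P[\Psi_m\ge1]\le\binom{D+w}we^{-\lambda w/2}$, and $\binom{D+w}w\le(e(1+D/w))^w$. ∎

*Proof of Lemma 4:* Some column $j_0$ of $M$ has $s$ nonzeros. Let $C=\{k:j_0\in J_k\}$. A nonzero term of $\det M$ gives a permutation $\pi$ with $\pi(k)\in J_k$ for all $k$.

Join distinct $k,k'\in C$ if $\pi(k)\in J_{k'}$ or $\pi(k')\in J_k$. This graph has $s$ vertices and at most $s(s_{\rm row}-1)$ edges. By Turán's theorem it has an independent set $I$ with $|I|\ge s/(2s_{\rm row})\ge s^{7/8}/2$. Thus
$$\pi(k)\notin J_{k'}\qquad\text{for distinct }k,k'\in I. \tag{9}$$

*The pair.* Take $t=\lceil s^{1/2}\rceil$ and $B=B_0\cup B_1$. Split $B$ into $t$ couples of rows, each with one row in $B_0$ and one in $B_1$. Assign a couple $A_k$ to every $k\in I$, as evenly as possible. For large $s$, each couple is used at least $s^{3/8}/8$ times.

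Set $u_k=1_B-2\cdot1_{A_k}$ for $k\in I$, and $u_k=1_B$ otherwise. Let $S_k$ be spanned by $u_k$ and $1_{B_2},\dots,1_{B_r}$. Let $\mathcal V$ have slice $v=1_{B_0}-1_{B_1}$ at $j_0$ and zero slices elsewhere.

The vectors $u_k$ and $v$ are orthogonal and take values $\pm1$ on $B$. Their span therefore has leverage scores $1/t$ on $B$. Since $\hat v_k=M_{kj_0}v$, the pair $(\mathcal S,\mathcal V)$ is admissible.

For $k\in I$, let $\mathcal Z^k\in\mathcal S$ have transformed slices $M_{l\pi(k)}u_l$, $l\in[n_3]$. By (9), only the sign changes at frequency $k$ contribute, so its $j$th slice is
$$1_{\{j=\pi(k)\}}1_B-2M_{k\pi(k)}\overline{M_{kj}}\,1_{A_k}.$$
Its support lies in $(B\times\{\pi(k)\})\cup(A_k\times J_k)$. It contains $A_k\times\{j_0\}$, because (9) and $|I|\ge2$ give $\pi(k)\ne j_0$.

*The samples.* Take $m=\lfloor\frac18Kn_3\ln s\rfloor$ and work in the Poisson model. First expose the cells $B\times\{\pi(k)\}$, $k\in I$. They are empty independently, each with probability $e^{-2\lambda}\ge s^{-1/4}$. Except with probability $t\exp(-s^{1/8}/8)$, we can select for every couple a frequency $k$ assigned to it whose cell is empty.

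By (9), the positions $A_k\times(J_k\setminus\{\pi(k)\})$ are still unexposed. The probability that one of the $t$ selected sets $A_k\times J_k$ receives two or more draws is at most
$$\frac t2\Big(\frac{2s_{\rm row}\lambda}t\Big)^2\le2\lambda^2s^{-1/4}.$$
Otherwise every sampled position of $B\times\{j_0\}$ is isolated by a selected $\mathcal Z^k$, and $\mathcal V$ is missed by (2).

Both exceptional probabilities tend to zero as $s\to\infty$. By Lemma 1, $m^*>m$ for all $s\ge s_0$. ∎

*Proof of Lemma 5:* Put $d=rn_3$. Let $\Pi$ project onto the eigenvectors of $G'$ with eigenvalue below $1/3$.

*Step 1: few small eigenvalues.* We have $\|\lambda b_\omega b_\omega^*\|\le1$ and $\mathbb E\,b_{\omega_l}b_{\omega_l}^*=I/m$. Convexity gives
$$\mathbb E\,e^{-\lambda b_{\omega_l}b_{\omega_l}^*}\preceq\big(1-(1-e^{-1})\lambda/m\big)I .$$
Apply the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, valid for Hermitian $X,Y$, to one sample at a time. Since $m\ge\lambda\ge20$, this gives $\mathbb E\operatorname{tr}e^{-\lambda G'}\le de^{-0.6\lambda}$. Hence $\mathbb E\operatorname{tr}\Pi\le de^{\lambda/3-0.6\lambda}\le d\eta^2$.

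*Step 2: few affected positions.* Define the positive semidefinite matrices
$$Q_1=(G'+\zeta I)^{-1}-(G'+\eta I)^{-1},\qquad Q_2=\Pi/\eta,\qquad Q=Q_1+Q_2 .$$
Then $(G'+\eta I)^{-1}\preceq3I+Q_2$ and $(G'+\zeta I)^{-1}\preceq3I+Q$.

Let $\tau'_\omega=b_\omega^*(G'+\eta I)^{-1}b_\omega$ and $\varphi(x)=x/(1+x)$. The Sherman–Morrison formula gives $\varphi(\tau_{\omega_m})=b_{\omega_m}^*(G+\zeta I)^{-1}b_{\omega_m}$, and likewise for $\tau'$. By exchangeability,
$$p\sum_\omega\mathbb E[\varphi(\tau_\omega)-\varphi(\tau'_\omega)]=\mathbb E\operatorname{tr}\big[G(G+\zeta I)^{-1}-G(G+\eta I)^{-1}\big]\le\eta\,\mathbb E\operatorname{tr}(G'+\eta I)^{-1}\le3\eta d+\eta^2d .$$

We also have
$$\min(1,b_\omega^*Qb_\omega)\le b_\omega^*Q_2b_\omega+12\,[\varphi(\tau_\omega)-\varphi(\tau'_\omega)].$$
This is clear if $b_\omega^*Q_2b_\omega\ge1$. Otherwise $\tau'_\omega\le2$, and the bracket is at least $q/(9+3q)\ge\min(1,q)/12$ with $q=b_\omega^*Q_1b_\omega$. Consequently the numbers $\beta_j=p\sum_i\min(1,b_{ij}^*Qb_{ij})$ satisfy
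$$\sum_j\mathbb E\beta_j\le\eta d+12(3\eta+\eta^2)d\le49\eta d .$$

*Step 3: from positions to frequencies.* Put $\gamma_k=\sum_{j\in J_k}\beta_j$, and let $E_k$ project onto block $k$ of $\mathbb F^d$. We claim that
$$\gamma_k\le1/2\quad\Longrightarrow\quad\operatorname{tr}(E_kQ)\le2\gamma_k. \tag{10}$$

Let $A$ be the set of rows $i$ with $b_{ij}^*Qb_{ij}>1$ for some $j\in J_k$. Then $|A|K/n_1\le\gamma_k/\lambda\le1/2$. By unitarity, the vector $a_i=\sqrt p\sum_j\overline{M_{kj}}\,b_{ij}$ equals $U_k(i,:)^*$ on block $k$ and vanishes elsewhere. The leverage bound therefore gives $\sum_{i\notin A}a_ia_i^*\succeq E_k/2$. By Cauchy–Schwarz, $a_i^*Qa_i\le p\sum_{j\in J_k}b_{ij}^*Qb_{ij}$. Summing over $i\notin A$ proves (10).

Let $F$ be the set of $k$ with $\sum_{k'\in N(k)}\gamma_{k'}>1/2$. Then $|F|\le2s^3\sum_j\beta_j$, which gives the bound on $\mathbb E|F|$. If $k\notin F$ and $j\in J_k$, the vector $b_{ij}$ is supported on the blocks in $N(k)$. By (10),
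$$b_{ij}^*Qb_{ij}\le\|b_{ij}\|^2\sum_{k'\in N(k)}\operatorname{tr}(E_{k'}Q)\le\|b_{ij}\|^2 .$$
Hence $\tau_{ij}\le4\|b_{ij}\|^2\le4/\lambda$. ∎

*Proof of Lemma 6:* Set
$$\lambda_0=3\sqrt\lambda,\qquad\lambda_1=\lambda-\lambda_0,\qquad w_0=3/\sqrt\lambda,\qquad\epsilon=(r+1)e^{-(1-w_0)\lambda_1}=(r+1)e^{-(\sqrt\lambda-3)^2}.$$
By Lemma 1, it suffices to bound the miss probability in the Poisson model by $8h\epsilon$.

*Step 1: expected ranks.* For a subspace $U\subset\mathbb F^{n_1}$ put $w(U)=|\operatorname{supp}U|/t$. Let $\Gamma_T$ be the set of rows drawn by time $T$ when each row is drawn at rate $1/t$. Define $R(U,T)=\dim U-\mathbb E\dim U[\Gamma_T]$. This is the expected dimension of the restriction of $U$ to $\Gamma_T$. It has the following properties.

- (R1) The dimension of $U[\Gamma_T]$ drops by one at rate $w(U[\Gamma_T])$. So $\partial_TR(U,T)=\mathbb E\,w(U[\Gamma_T])$, which is nonincreasing. Hence $R$ is concave in $T$, with $R(U,0)=0$, and $\mathbb E\,w(U[\Gamma_T])\le R(U,T)/T$.
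- (R2) $\mathbb E\,R(U[\Gamma_T],T')=R(U,T+T')-R(U,T)$.
- (R3) $R(U+U',T)\le R(U,T)+R(U',T)\le R(U,T)+\dim U'$.
- (R4) $R(U,T)\ge1-e^{-Tw(U)}$. Therefore $\sum_cR(U_c,T)\ge1-\exp(-T\sum_cw(U_c))$ for any finite family $(U_c)$.

*Step 2: a recursion on the tree.* Fix $k_0$ with $\hat v_{k_0}\notin S_{k_0}$, and consider only its descendants. Split the rows drawn in slice $k$ into independent samples $\Omega'_k$ and $\Omega''_k$, distributed as $\Gamma_{\lambda_1}$ and $\Gamma_{\lambda_0}$. Sums over $c$ below run over the children of $k$. From the leaves upward define
$$F_k=\sum_cH_c[\Omega''_c],\qquad H_k=(F_k+W_k)[\Omega'_k].$$

Let $a_k$ be the dimension of the space of $u\in W_k$ that agree on $\Omega'_k$ with an element of $F_k$. The pairs $(x,u)\in F_k\times W_k$ whose sum vanishes on $\Omega'_k$ form a space of dimension $\dim F_k[\Omega'_k]+a_k$, and this space maps onto $H_k$. Thus
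$$F_k[\Omega'_k]\text{ has codimension at most }a_k\text{ in }H_k. \tag{11}$$

If $\mathcal V$ is missed, some $\mathcal Z\in\mathcal W[\Omega]$ has $\hat z_{k_0}\ne0$. Induction with (6) gives $z_k\in H_k[\Omega''_k]$ for every $k$. Then $\hat z_{k_0}$ agrees on $\Omega'_{k_0}$ with $-\sum_cz_c\in F_{k_0}$. So a miss implies $a_{k_0}\ge1$.

*Step 3: the mean of $a_k$.* Condition on $F_k$ and write $w=w(F_k)$. Vectors counted by $a_k$ vanish on $\Omega'_k\setminus\operatorname{supp}F_k$. Realize $\Omega'_k$ as $\Gamma_{\lambda_1}$, and let $d_T=\dim W_k[\Gamma_T\setminus\operatorname{supp}F_k]$. Then $a_k\le d_{\lambda_1}$.

By Lemma 2, $d_T$ drops at rate at least $d_T-w$. If $w\le w_0$, the rate is at least $(1-w_0)d_T$, so $\mathbb Ed_{\lambda_1}\le\epsilon$. For any $w$, the same reasoning gives $\mathbb E(d_{\lambda_1}-\lceil w\rceil)_+\le(r+1)e^{-\lambda_1}\le\epsilon$. Since $\lceil w\rceil\le2w/w_0$ for $w>w_0$,
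$$\mathbb E[a_k\mid F_k]\le\epsilon+\frac{2w(F_k)}{w_0}1_{\{w(F_k)>w_0\}}. \tag{12}$$

*Step 4: the potential.* Process the vertices one at a time, children before parents. Processing $k$ reveals $\Omega'_k$ and the sets $\Omega''_c$ of its children. For $k\ne k_0$ put
$$\ell_k=\operatorname{dist}(k,k_0),\qquad\phi_k=R(H_k,\ell_k\lambda)/\ell_k .$$
Let $\Phi$ be the sum of $\phi_u$ over the processed vertices whose parents are unprocessed. Initially $\Phi=0$.

Suppose $\Phi\le1/4$ just before $k\ne k_0$ is processed. Expectations in this step are conditional on the past. Write $\ell=\ell_k$ and
$$\sigma=\sum_c\phi_c\le\tfrac14,\qquad\rho=\sum_cR(H_c,\lambda_0),\qquad\xi=\rho-\lambda_0\sigma/\lambda .$$
Concavity gives $\xi\ge0$. We first show that
$$\mathbb Ea_k\le\epsilon+\xi/2. \tag{13}$$
If $\sum_cw(H_c)\le w_0$, this follows from (12). Otherwise (R4) gives $\rho\ge1-e^{-9}\ge1/2$, so $\xi\ge\rho/2$. By (R1), $\mathbb E\,w(F_k)\le\rho/\lambda_0$. Then (12) gives $\mathbb Ea_k\le\epsilon+2\rho/9\le\epsilon+\xi/2$.

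Next let $T=(\ell+1)\lambda-\lambda_0=\ell\lambda+\lambda_1$, so that $T\le2\ell\lambda$. By (R3) and (R2),
$$\mathbb E\,R(F_k,T)\le(\ell+1)\sigma-\rho=T\sigma/\lambda-\xi .$$
By (R2) and concavity,
$$\mathbb E\,R(F_k[\Omega'_k],\ell\lambda)=\mathbb E\big[R(F_k,T)-R(F_k,\lambda_1)\big]\le\frac{\ell\lambda}T\,\mathbb E\,R(F_k,T)\le\ell\sigma-\frac\xi2 .$$
Combining this with (11), (R3) and (13) gives $\mathbb E\phi_k\le\sigma+\epsilon/\ell$. So processing $k$ raises $\Phi$ by at most $\epsilon/\ell_k$ in expectation.

*Step 5: conclusion.* Stop when $\Phi$ first exceeds $1/4$, or when only $k_0$ remains. The stopped value is nonnegative and has mean at most $\epsilon\sum_{k\ne k_0}1/\ell_k\le2\epsilon(h-1)$. It therefore exceeds $1/4$ with probability at most $8\epsilon(h-1)$.

Otherwise the children of $k_0$ satisfy $\sum_cR(H_c,\lambda)=\Phi\le1/4$. By (R4), $\sum_cw(H_c)\le1/\lambda\le w_0$. Then (12) bounds the conditional probability of $a_{k_0}\ge1$ by $\epsilon$. The total is at most $8h\epsilon$. ∎

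## REFERENCES

[1] C. Li, X.-Y. Liu, and Y. Sun, "Tensor matched subspace detection," arXiv:1710.08308, 2017.

[2] L. L. Scharf and B. Friedlander, "Matched subspace detectors," *IEEE Transactions on Signal Processing*, vol. 42, no. 8, 1994.

[3] L. Balzano, B. Recht, and R. Nowak, "High-dimensional matched subspace detection when data are missing," in *IEEE International Symposium on Information Theory*, 2010.

[4] A. Krishnamurthy and A. Singh, "Low-rank matrix and tensor completion via adaptive sampling," in *Advances in Neural Information Processing Systems*, 2013.

[5] E. Kernfeld, M. Kilmer, and S. Aeron, "Tensor-tensor products with invertible linear transforms," *Linear Algebra and its Applications*, vol. 485, 2015.

[6] E. J. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Transactions on Information Theory*, vol. 56, no. 5, 2010.

[7] L. Ge, L. Chen, Y. Chen, and X. Jiang, "Exact tensor completion powered by slim transforms," arXiv:2402.03468, 2024.

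[8] T. Blackmore and G. H. Norton, "Matrix-product codes over $\mathbb F_q$," *Applicable Algebra in Engineering, Communication and Computing*, vol. 12, 2001.

[9] R. San-José, "About the generalized Hamming weights of matrix-product codes," arXiv:2407.11810, 2024.

[10] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Mathematical Programming*, vol. 82, 1998.

[11] J. Beck, "An algorithmic approach to the Lovász local lemma. I," *Random Structures and Algorithms*, vol. 2, no. 4, 1991.

[12] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list," in *ACM Symposium on Theory of Computing*, 1987.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Innovations in Theoretical Computer Science*, 2015.

[14] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Transactions on Information Theory*, vol. 48, no. 3, 2002.

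[15] M. Mitzenmacher and E. Upfal, *Probability and Computing*, ch. 5, Cambridge University Press, 2005.
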